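# Approximation Algorithms for Multi-Item Lot-Sizing with Shared Inventory Bounds, with and without Backlogging

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study dynamic lot-sizing for an arbitrary number of items that share a warehouse of limited capacity over $T$ periods. Production is uncapacitated, and each item has its own nondecreasing concave costs. Without backlogging, we give a polynomial-time 114-approximation algorithm that never exceeds the capacity. The factor drops to 36 for nonspeculative fixed-charge costs, and no polynomial-time approximation scheme exists unless P = NP. With backlogging, we obtain the ratio $\ln T+O(\sqrt{\ln T})$ and show that $(1-\delta)\ln T$ is NP-hard to achieve for every fixed $\delta>0$. Both lower bounds use demands encoded in binary.

**Keywords:** Lot-sizing; Shared storage capacity; Backlogging; Approximation algorithms

## 1. Introduction

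A warehouse usually holds more than one product. We consider $n$ items with known demands over $T$ periods, whose total stock may not exceed a given capacity in any period. The warehouse is the only link between the items: there are no joint setup costs and no production capacities.

The single-item problem is well understood. Love [18] added inventory bounds to the model of Wagner and Whitin [22] and gave an $O(T^3)$ algorithm. Hwang and Van den Heuvel [14] allowed unbounded backlogging and obtained running times of $O(T^2)$, $O(T\log T)$ and $O(T)$ for concave, fixed-charge and nonspeculative costs. These match the times known without a storage bound. We ask what a storage bound costs computationally once it is shared.

Akbalik et al. [1] proved that the multi-item problem is strongly NP-hard, even with stationary setup costs and no holding costs. Heuristics and formulations have been studied by Minner [20] and by Melo and Ribeiro [19], among others. Constant guarantees are classical for constant demand rates over an infinite horizon (Anily [3], Gallego et al. [12]). We know of no constant or logarithmic guarantee for the dynamic problem. The algorithms of Levi et al. [16] and Li [17] concern a different constraint, namely a capacity on joint orders.

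The closest algorithmic results concern covering problems on a line. Suppose that each item has a single demand, which is either stored from one given period or produced just in time for a fixed charge. This special case is unsplittable flow cover, for which Bar-Noy et al. [5] gave a 4-approximation. Cheung et al. [8] extended their method to intervals of variable length, and Fielbaum et al. [11] to intervals of variable height. In those models each choice frees a rectangle of space over time, and the rectangles add up. In lot-sizing, the space freed by an extra setup varies over time and depends on the item's other setups.

We determine the order of the best ratio achievable in polynomial time. The lower bounds in the table assume P ≠ NP and binary-encoded demands.

| | Upper bound | Lower bound (setup costs only) |
|---|---|---|
| No backlogging | 114 for concave costs; 36 for nonspeculative fixed-charge costs | a constant greater than 1 |
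| Backlogging | $\ln T+O(\sqrt{\ln T})$ for concave costs | $(1-\delta)\ln T$ for every $\delta>0$ |

Thus backlogging, which leaves the single-item running times unchanged, changes the approximability of the shared problem. All algorithms are deterministic and respect the capacity exactly.

The algorithms rest on two structural results. First, if a random plan meets each inventory bound separately with probability $\theta$, then a single plan meets them all at $1/\theta$ times the expected cost (Lemma 2). Second, without backlogging, a plan can be cut into lots whose independent postponement imitates every other plan up to constant factors (Lemma 4). We combine these with the knapsack-cover inequalities and the use of the ellipsoid method due to Carr et al. [6], and with the primal-dual method of [5, 8]. The reduction to rectangles by geometric grouping is in the spirit of Bansal and Pruhs [4].

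Section 2 states the model and builds a relaxation. Sections 3 and 4 treat concave and nonspeculative costs without backlogging, Section 5 treats backlogging, and Section 6 concludes.

## 2. Problem Formulation and Structural Properties

Each item is measured in units of warehouse space. For item $i$ and period $t$, the notation is as follows.

- $d_{it}$: the demand, with $D_i(t)=d_{i1}+\dots+d_{it}$ and $D_i(0)=0$.
- $U_t$: the storage capacity at the end of $t$.
- $p_{it},h_{it},b_{it}$: the production, holding and backlogging cost functions.
- $X_i(t)$: the cumulative production through $t$, with $x_{it}=X_i(t)-X_i(t-1)$.

Demands and capacities are nonnegative integers. Cost functions are nondecreasing and concave on $[0,\infty)$ and vanish at zero. Hence they are subadditive and satisfy $f(\rho x)\le\rho f(x)$ for $\rho\ge1$. Their values at integers are rational and computable in polynomial time.

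A *plan* for item $i$ is a nondecreasing sequence $X$ with $X(0)=0$ and $X(T)=D_i(T)$. If backlogging is forbidden, we also require $X\ge D_i$. Its stock and cost are
$$S_{it}(X)=(X(t)-D_i(t))^+,$$
$$c_i(X)=\sum_{t=1}^T\Big[p_{it}(x_t)+h_{it}(S_{it}(X))+b_{it}\big((D_i(t)-X(t))^+\big)\Big].$$
The problem is
$$\mathrm{OPT}=\min\Big\{\sum_i c_i(X_i):\ \sum_i S_{it}(X_i)\le U_t,\ t=1,\dots,T\Big\}.\tag{1}$$

The lot-for-lot solution $X_i=D_i$ is always feasible. Without backlogging, the constraint bounds $\sum_iX_i(t)$. In that case (1) also covers bounds on start-of-period stock, as in [14], and shared cumulative capacities (compare [21]). We drop the index $i$ when discussing one item.

**Property 1.** Problem (1) has an integer optimal solution.

**Proof.** Let $y_{ise}\ge0$ be the part of $d_{ie}$ produced in period $s$. With slacks $E_t\ge0$, the constraints are
$$\sum_s y_{ise}=d_{ie},\qquad \sum_i\sum_{s\le t<e}y_{ise}+E_t=U_t.$$
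Charge holding cost on $\sum_{s\le t<e}y_{ise}$ and backlogging cost on $\sum_{e\le t<s}y_{ise}$. These sums are at least the true stock and backlog, with equality for first-in-first-out assignments. So this concave program is equivalent to (1).

From capacity row $t$, subtract the original capacity row $t-1$ (if $t>1$) and add the demand rows of period $t$. Then negate all demand rows. Each column now has at most one $+1$, at most one $-1$, and no other nonzero entry. The polytope is therefore integral, and a concave function attains its minimum at a vertex. □

From now on all plans are integer.

**Lemma 1.** For $0<\varepsilon\le1$, one can compute sets $G_i\supseteq\{D_i(0),\dots,D_i(T)\}$, in time polynomial in the input size and $1/\varepsilon$, such that some feasible solution with all $X_i(t)\in G_i$ costs at most $(1+\varepsilon)\mathrm{OPT}$.

**Proof.** Let $\rho=1+\varepsilon$, $w_0=0$ and $w_{j+1}=\max\{w_j+1,\lfloor\rho w_j\rfloor\}$. Fix an item. Let $W_e$ consist of $d_e$ and all $w_j<d_e$, and put
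$$G=\{D(e)-w:\ 1\le e\le T,\ w\in W_e\}.$$
This set has polynomial size. For each integer $w\in[0,d_e]$, the interval $[w,\min\{\rho w,d_e\}]$ meets $W_e$.

Draw one uniform $\xi\in[0,1)$. For $y$ between consecutive elements $w<w'$ of $W_e$, put $R_e(y)=w'$ if $\xi<(y-w)/(w'-w)$, and $R_e(y)=w$ otherwise. Elements of $W_e$ are left fixed. Then $R_e$ is nondecreasing and $\mathbb E R_e(y)=y$. For integers $0\le w\le d_e$, define
$$\varphi(D(e)-w)=D(e)-R_e(\min\{\rho w,d_e\}).$$
The map $\varphi$ takes values in $G$, is nondecreasing, fixes every $D(e)$, and satisfies $\varphi(z)\le z$. Moreover, $\mathbb E[\varphi(z')-\varphi(z)]\le\rho(z'-z)$ for $z\le z'$.

Apply $\varphi$ to the values of the item's plan in an optimal solution. No stock increases. Each production quantity and each backlog grows by a factor of at most $\rho$ in expectation. By Jensen's inequality, so does the cost. □

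A *random plan* is a distribution on finitely many plans.

**Lemma 2.** Let $X$ be a random plan and let $\theta>0$. Suppose that the numbers $q_t\ge0$ satisfy $\Pr[S_t(X)\le q_t]\ge\theta$ for every $t$. Then there is a plan $A$ with $S_t(A)\le q_t$ for all $t$ and $c(A)\le\mathbb E c(X)/\theta$. Each $A(t)$ is a possible value of $X(t)$.

**Proof.** Put $Q(t)=D(t)+q_t$. A *run* of a plan $P$ in the support is a maximal interval $[a,b]\subseteq[1,T]$ on which $P\le Q$. Its cost consists of the inventory costs of $P$ in $[a,b]$ and the production costs of $P$ in $[a,\min\{b+1,T\}]$. The runs of $P$ together cost at most $c(P)$.

Give each run of $P$ the weight $\Pr[X=P]/\theta$. This fractionally covers all periods. Interval matrices are totally unimodular, so some family of runs covers all periods at cost at most $\mathbb Ec(X)/\theta$. Let $A(0)=0$, and let $A(t)$ be the least value $P(t)$ among the chosen runs containing $t$. Then $A\le Q$ and $A(T)=D(T)$.

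Let $t\ge2$ and take a run, of a plan $P$, that attains $A(t)$. Either it contains $t-1$, or $P(t-1)>Q(t-1)$. In both cases $A(t-1)\le P(t-1)\le A(t)$. So $A$ is a plan.

Next take a run, of a plan $P'$, that attains $A(t-1)$. Either it contains $t$, or $P'(t)>Q(t)$. In both cases $A(t)\le P'(t)$, so $A$ produces no more than $P'$ in period $t$. This run therefore pays for that production. The run attaining $A(1)$ pays for production in period 1, and the run attaining $A(t)$ pays the inventory cost of period $t$. No cost term is used twice. □

All our algorithms start from the following lemma.

**Lemma 3.** Let $0<\theta<1$ and $0<\varepsilon\le1$ be rational. In time polynomial in the input size and $1/\varepsilon$, one can compute a number $V\le(1+\varepsilon)\mathrm{OPT}$, random plans $X_i$ and plans $A_i$ with the following properties. Write
$$Y_{it}=(S_{it}(A_i)-S_{it}(X_i))^+,\qquad \Delta_t=\sum_iS_{it}(A_i)-U_t.$$

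(i) $\sum_i\mathbb Ec_i(X_i)\le V$ and $\sum_ic_i(A_i)\le V/\theta$.

(ii) $\Pr[Y_{it}>0]\le\theta$ for all $i,t$.

(iii) $\sum_i\mathbb E\min\{Y_{it},\Delta_t\}\ge\Delta_t$ whenever $\Delta_t>0$.

**Proof.** Plans with values in $G_i$ are paths in a layered network with nodes $(t,z)$, $z\in G_i$. A unit flow in this network decomposes into polynomially many paths and so defines a random plan $X_i$. Its expected cost and the distribution of each $X_i(t)$ are linear in the flow.

Let $\mathcal P(V)$ be the polytope of unit flows, one per item, that have total cost at most $V$ and satisfy the knapsack-cover inequalities
$$\sum_i\mathbb E\min\{(u_i-S_{it}(X_i))^+,\Delta\}\ge\Delta.\tag{2}$$
There is one inequality for each $t$ and each integer vector $u$ with $0\le u_i\le D_i(T)$ and $\Delta:=\sum_iu_i-U_t>0$. Every feasible solution satisfies (2), because $\sum_i(u_i-S_{it})^+\ge\Delta$.

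Run the ellipsoid method [13] on $\mathcal P(V)$. At each queried point, first check the flow and cost constraints. If they hold, let $q_{it}$ be the least $q$ with $\Pr[S_{it}(X_i)\le q]\ge\theta$. Let $A_i$ be a cheapest path obeying the inventory bounds $q_{it}$. Lemma 2 gives (i), and minimality of $q_{it}$ gives (ii). Condition (iii) consists of at most $T$ inequalities of type (2). Return a violated one if there is one, and otherwise stop with success. In polynomial time, the method either succeeds or proves that $\mathcal P(V)$ is empty.

Scale the arc costs to integers. The polytope is empty for $V=-1$, and the method succeeds when $V$ is the lot-for-lot cost. Bisection finds an integer $V$ at which it succeeds while $\mathcal P(V-1)$ is empty. Then $V$ is at most the cost of every feasible solution on the grids, and Lemma 1 applies. □

The plans $A_i$ are cheap, but they may overfill the warehouse by $\Delta_t$. It remains to remove this excess.

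## 3. Concave Costs without Backlogging

### 3.1 Blocks and Lots

Fix an item and its plan $A$. Number the units of demand $1,\dots,D(T)$. Unit $z$ is *due* in the first period with $D(t)\ge z$, and a plan $P$ produces it in the first period with $P(t)\ge z$.

Set $z_0=0$. While $z_{k-1}<D(T)$, let $e_k$ be the due period of unit $z_{k-1}+1$ and put $z_k=A(e_k)$. *Block* $k$ consists of the units $z_{k-1}+1,\dots,z_k$ and has size $\ell_k\ge1$. The periods $e_k$ increase strictly, so there are at most $T$ blocks.

The *depth* of unit $z$ in block $k$ is $z_k-z+1$. The units of this block that $P$ has not produced by the end of $t$ are those of depth at most
$$w_k(P,t)=\min\{\ell_k,(z_k-P(t))^+\}.$$

We first delay $A$. Let $\psi(z)=\max\{z_{k-1},2z-z_k\}$ on $[z_{k-1},z_k]$, and put $B(t)=\psi(A(t))$. Equivalently,
$$w_k(B,t)=\min\{\ell_k,2w_k(A,t)\}.\tag{3}$$
The plan $B$ has no backlog. Indeed, $\psi$ fixes every $z_k$, and if $z_{k-1}<A(t)<z_k$, then $t<e_k$ and $D(t)\le z_{k-1}\le B(t)$. Also $B\le A$, and $\psi$ is nondecreasing with slope at most 2. Hence
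$$c(B)\le2c(A).\tag{4}$$

For each $m\in\{1,2,4,\dots\}$ with $2m-1\le\ell_k$, the units of depths $m,\dots,2m-1$ in block $k$ form a *lot* $L$ of size $m_L=m$. The lots are disjoint and polynomial in number. Some units may belong to no lot. For each lot we define:

- $a_L$: the period in which $B$ produces its last unit.
- $b_L$: the period before its first unit is due. Note that $a_L\le e_k\le b_L+1$.
- $\gamma_L(\tau)$, for $a_L\le\tau\le b_L$: the least production cost of making the units of $L$ alone, all after period $\tau$ and each by its due period. We set $\gamma_L(a_L-1)=0$.

Each $\gamma_L(\tau)$ is the value of an uncapacitated single-item problem and can be computed in polynomial time.

To *postpone $L$ beyond $\tau\ge a_L$*, remove its units from $B$ and produce them as in $\gamma_L(\tau)$. Every one of them is then produced later than before. So stock rises in no period, and it falls by $m_L$ in periods $a_L,\dots,\tau$. These savings add over disjoint lots. By monotonicity and subadditivity, each postponement raises the cost by at most $\gamma_L(\tau)$.

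Now take the lots of all items together. For a vector $\tau$ with $a_L-1\le\tau_L\le b_L$, let
$$C_t(\tau)=\{L:a_L\le t\le\tau_L\},\qquad r_t=\sum_iS_{it}(B_i)-U_t.$$
Write $m(F)=\sum_{L\in F}m_L$. Call $\tau$ a *cover* if $m(C_t(\tau))\ge r_t$ for every $t$. By (4), a cover yields a feasible solution of cost at most
$$2V/\theta+\sum_L\gamma_L(\tau_L).\tag{5}$$

### 3.2 Imitating an Arbitrary Plan

**Lemma 4.** For every plan $P$ of an item there is a vector $\tau^P$ on that item's lots such that $\sum_L\gamma_L(\tau^P_L)\le3c(P)$ and, for every $t$,
$$(A(t)-P(t))^+\le7\,(A(t)-B(t))+4\,m(C_t(\tau^P)).\tag{6}$$

**Proof.** Consider a period $t$ and a block $k$ for which $\beta:=w_k(P,t)$ exceeds $\alpha:=w_k(A,t)$. Let $L$ be the largest lot of the block whose size $m$ satisfies $2m-1\le\beta$. Then $\beta<4m$. The plan $P$ has produced no unit of $L$ by period $t$, so $t\le b_L$. There are two cases.

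If $t\ge a_L$, we say that $t$ *selects* $L$. Here $\beta-\alpha<4m_L$.

If $t<a_L$, then $m\le w_k(B,t)\le2\alpha$, and so $\beta-\alpha<7\alpha$. Also $\beta-\alpha\le\ell_k-\alpha$. By (3),
$$\beta-\alpha\le7\min\{\alpha,\ell_k-\alpha\}=7\,(w_k(B,t)-w_k(A,t)).$$

Let $\tau_L^P$ be the last period that selects $L$, or $a_L-1$ if there is none. The nonnegative differences $w_k(B,t)-w_k(A,t)$ sum over $k$ to $A(t)-B(t)$. Summing the two cases over the blocks therefore gives (6).

For a selected lot, $P$ produces all its units after $\tau_L^P$ and on time. Hence $\gamma_L(\tau^P_L)$ is at most the production cost of $P$ in those periods in which it produces a unit of $L$. It suffices to show that the units produced in any one period $s$ meet at most three selected lots.

Put $v=P(s-1)$, and let block $j$ contain unit $v+1$. Suppose that a lot $L$ in block $k$ is selected by $t$ and contains a unit produced in $s$. Then $k\ge j$ and $t<s$, so $P(t)\le v$.

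We claim that $k\le j+1$, and may assume $k\ge2$. Since $\alpha<\beta\le\ell_k$, we have $A(t)>z_{k-1}=A(e_{k-1})$, and thus $t>e_{k-1}$. Since $P$ has no backlog,
$$z_{k-2}<D(e_{k-1})\le D(t)\le P(t)\le v<z_j,$$
which proves the claim.

If $k=j+1$, then $\beta=\ell_k$, so $L$ is the largest lot of that block. If $k=j$, put $w=z_j-v$. The units of block $j$ produced in $s$ have depth at most $w$, so $m_L\le w\le\beta<4m_L$. At most two powers of two lie in $(w/4,w]$. This gives at most three lots in all. □

Apply Lemma 4 to the random plans $X_i$ of Lemma 3, and let $\tilde\tau$ be the resulting random vector on all lots. Then
$$\mathbb E\sum_L\gamma_L(\tilde\tau_L)\le3V.\tag{7}$$

**Lemma 5.** Let $\theta<1/7$ and $\kappa=(1-7\theta)/4$. For every period $t$ and every set $F$ of lots with $r:=r_t-m(F)>0$,
$$\mathbb E\sum_{L\in C_t(\tilde\tau)\setminus F}\min\{m_L,r\}\ge\kappa r.\tag{8}$$

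**Proof.** Let $F_i$ be the lots of item $i$ in $F$, and put $\sigma_i=A_i(t)-B_i(t)+m(F_i)\ge0$. Then $\Delta_t=r+\sum_i\sigma_i$. By (6),
$$\min\{Y_{it},\Delta_t\}\le7\sigma_i\,\mathbf 1[Y_{it}>0]+4\sum_L\min\{m_L,\Delta_t\},$$
where $L$ ranges over the lots of item $i$ in $C_t(\tilde\tau)\setminus F$. Since $r\le\Delta_t$, we have $\min\{m_L,\Delta_t\}\le(\Delta_t/r)\min\{m_L,r\}$. Sum over $i$ and take expectations. Lemma 3(ii) and (iii) give
$$\Delta_t\le7\theta\Delta_t+\frac{4\Delta_t}{r}\,\mathbb E\sum_{L\in C_t(\tilde\tau)\setminus F}\min\{m_L,r\},$$
which is (8). □

### 3.3 A Constant-factor Algorithm

The last step is the primal-dual argument of [5, 8]. We prove it in the form needed here.

**Lemma 6.** Suppose that a random vector $\tilde\tau$ satisfies all inequalities (8) for some $\kappa>0$. Then a cover of cost at most $(4/\kappa)\,\mathbb E\sum_L\gamma_L(\tilde\tau_L)$ can be found in polynomial time.

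**Proof.** Start with $\tau_L=a_L-1$ for all $L$, and let $\tau^k$ be the vector at the start of iteration $k$. Repeat Steps 1 and 2 until the vector is a cover, and then perform Step 3.

*Step 1.* Choose a period $t_k$ of largest deficit $\delta_k=r_{t_k}-m(C_{t_k}(\tau^k))$. Let $N_k=\{L:\tau^k_L<t_k\le b_L\}$. Inequality (8) with $F=C_{t_k}(\tau^k)$ shows that $N_k$ is nonempty.

*Step 2.* Define the loads
$$\Lambda_L(s)=\sum_{j:\ L\in N_j,\ t_j\le s}y_j\min\{m_L,\delta_j\},$$
where $j$ ranges over the iterations so far. Raise $y_k$ from zero until $\Lambda_L(s)=\gamma_L(s)$ for some $L\in N_k$ and $s\in[t_k,b_L]$. For one such pair, set $\tau_L=s$.

*Step 3.* Go through the iterations in reverse order. At iteration $k$, reset the coordinate raised there to its value in $\tau^k$, provided that the result is still a cover.

Each lot is raised at most $T$ times, so the procedure is polynomial. Throughout, $\Lambda_L\le\gamma_L$. The final cover $\tau^*$ satisfies $\Lambda_L(\tau_L^*)=\gamma_L(\tau_L^*)$ for every lot. Its cost is therefore
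$$\sum_ky_k\sum_{L\in H_k}\min\{m_L,\delta_k\},\qquad H_k=\{L\in N_k:\tau_L^*\ge t_k\}.$$

We show that the inner sum is at most $4\delta_k$. Let $\hat\tau$ be the cover held just after Step 3 has processed iteration $k$. Then $\hat\tau\ge\tau^k$ and $\hat\tau\ge\tau^*$. Put $I_L=(\tau_L^k,\hat\tau_L]$. For $L\in H_k$, this interval contains $t_k$.

For $L\in H_k$, consider the first iteration $k'\ge k$ that raised $L$. At $k'$, Step 3 tried to reset $L$ to $\tau_L^k$ and failed, while holding a vector at least $\hat\tau$. The same reset therefore fails in $\hat\tau$, in some period $u_L\in I_L$. The deficit of $u_L$ under $\tau^k$ is at most $\delta_k$, so
$$\sum_{L'\ne L:\ u_L\in I_{L'}}m_{L'}<\delta_k.\tag{9}$$

Among the lots of $H_k$ with $u_L\le t_k$, choose one with the largest $u_L$. This period lies in the intervals of all lots in the group. By (9), the other lots contribute less than $\delta_k$, and the chosen lot contributes at most $\delta_k$. The group with $u_L>t_k$ is handled symmetrically. Thus $\tau^*$ costs at most $4\sum_ky_k\delta_k$.

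Finally, (8) gives
$$\mathbb E\sum_L\gamma_L(\tilde\tau_L)\ge\mathbb E\sum_L\Lambda_L(\tilde\tau_L)=\sum_ky_k\,\mathbb E\sum_{L\in C_{t_k}(\tilde\tau)\setminus C_{t_k}(\tau^k)}\min\{m_L,\delta_k\}\ge\kappa\sum_ky_k\delta_k.\quad□$$

The full algorithm computes the plans $A_i$, forms the plans $B_i$ and their lots, and postpones lots according to Lemma 6. By (5), (7) and Lemma 5, its cost is at most
$$\Big(\frac2\theta+\frac{48}{1-7\theta}\Big)V.$$
For $\theta=1/20$ the coefficient is below $113.85$. Taking $\varepsilon=1/1000$ proves the following.

**Theorem 1.** Problem (1) with concave costs and without backlogging has a deterministic polynomial-time 114-approximation algorithm.

## 4. Nonspeculative Costs without Backlogging

In this section, producing $x>0$ units costs $K_t+p_tx$, holding a unit costs $h_t$, and $p_{t+1}\le p_t+h_t$ for every item. Delaying a unit up to its due period then never raises the variable cost.

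### 4.1 Adjustment of the Concave-cost Procedure

Serving every demand from the latest production period not after it increases neither cost nor stock. The result is a zero-inventory-ordering (ZIO) plan, whose values are cumulative demands. Hence the grids contain an optimal solution, and Lemma 3 gives $V\le\mathrm{OPT}$. In that lemma we convert each $A_i$ to a ZIO plan before testing (iii), which preserves (i) and (ii).

The blocks are now exactly the batches produced by $A$, so $B=A$. We postpone a lot by moving all of it to one period, and accordingly redefine
$$\gamma_L(\tau)=\min\{K_s:\tau<s\le b_L+1\}\qquad(a_L\le\tau\le b_L).$$
This again bounds the increase in cost.

In the proof of Lemma 4 we now have $\alpha\in\{0,\ell_k\}$, so $\beta>\alpha$ forces $\alpha=0$. The case $t<a_L$ does not occur, and (6) holds with its first term equal to zero. Thus the proof of Lemma 5 works with 4 in place of 7, and gives $\kappa=(1-4\theta)/4$ for $\theta<1/4$.

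Charge a selected lot $L$ of block $k$ to the first production period $s$ of $P$ after $t=\tau_L^P$. Since $s\le b_L+1$, we have $\gamma_L(t)\le K_s$. The ZIO plan $A$ has already produced block $k$ by period $t$, so
$$z_{k-1}\le D(t)\le P(t)=P(s-1)<z_k.$$
Hence $s$ determines $k$, $\beta$ and $L$. Each setup is charged at most once, and (7) holds with $V$ in place of $3V$.

The total cost is at most $(1/\theta+16/(1-4\theta))V$, which equals $36V$ for $\theta=1/12$.

**Theorem 2.** Problem (1) with nonspeculative fixed-charge costs and without backlogging has a deterministic polynomial-time 36-approximation algorithm.

### 4.2 No Approximation Scheme

Minimum vertex cover in cubic graphs is NP-hard to approximate within some constant greater than 1 (Alimonti and Kann [2]). Take a cubic graph with $n$ vertices and edge set $E$. Assign the $j$th edge to period $4j$, and call these the *edge periods*. Put $T=4|E|+1$ and $M=n+1$. Every setup costs 1, and all other costs are zero.

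Create one item for each vertex. If its edges have periods $a<b<c$, define intervals $J_j=[l_j,r_j]$ as follows.

| $J_0$ | $J_1$ | $J_2$ | $J_3$ | $J_4$ | $J_5$ | $J_6$ |
|---|---|---|---|---|---|---|
| $[1,a-1]$ | $[a,a+1]$ | $[a+1,b-1]$ | $[a+2,b+1]$ | $[b+1,c-1]$ | $[b+2,c]$ | $[c+1,T]$ |

Both endpoint sequences increase strictly, and $l_j\le r_{j-1}+1$, where $r_{-1}=0$. Set $D(t)=M^{l_j}$ for $r_{j-1}<t\le r_j$. The item then has seven positive demands, numbered $0,\dots,6$, and $D(t)\le M^t$. We can therefore choose $U_t\ge0$ so that the storage constraint reads
$$\sum_iX_i(t)\le\begin{cases}nM^t+M^{t+1}&\text{in edge periods},\\ nM^t&\text{otherwise}.\end{cases}\tag{10}$$

Without raising cost or stock, any plan can be made a ZIO plan that produces only in periods of positive demand. Describe such a plan by the set $\Gamma\subseteq\{0,\dots,6\}$ of the last demands served by its batches. Then $6\in\Gamma$, the cost is $|\Gamma|$, and $X(t)=M^{l_j}$ for the least $j\in\Gamma$ with $r_j\ge t$.

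Say that the item *misses* $t$ if $t\notin\bigcup_{j\in\Gamma}J_j$. In that case $X(t)\ge M^{t+1}$, and otherwise $X(t)\le M^t$. By (10), only edge periods can be missed, and each by at most one item.

The set $\{0,1,3,5,6\}$ misses nothing. The set $\{0,2,4,6\}$ misses exactly $a,b,c$, and has $X(t)=M^{t+1}$ in those periods. Use the first set for the vertices of a vertex cover of size $k$, and the second for all other vertices. This is feasible and costs $4n+k$.

Conversely, consider a feasible solution. No item misses its periods $1,a+1,a+2,b+1,b+2$. So $\Gamma$ contains 0 and 6 and meets each of $\{1,2\},\{2,3\},\{3,4\},\{4,5\}$. Hence $|\Gamma|\ge4$, with equality only for $\{0,2,4,6\}$. Two adjacent vertices cannot both use this set. A solution of cost $4n+k$ therefore yields a vertex cover of size at most $k$.

A minimum vertex cover has size $k^*\ge n/2$. So a $(1+\delta)$-approximate solution yields a vertex cover of size at most $k^*+\delta(4n+k^*)\le(1+9\delta)k^*$. All numbers in the construction have polynomial binary length.

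**Theorem 3.** There is a constant $\delta>0$ such that problem (1) without backlogging, with binary-encoded data, is NP-hard to approximate within $1+\delta$. This holds even if every setup costs 1 and all other costs are zero.

## 5. Backlogging

With backlogging, one setup can free space throughout a long sequence of periods, and the counting argument of Lemma 4 fails. Lemmas 1–3 remain valid.

### 5.1 A Logarithmic-factor Algorithm

We use randomized rounding with knapsack-cover inequalities, as is done for covering integer programs [7, 9, 15]. The difference here is that several samples for one item save the maximum of their individual savings, rather than the sum.

The pointwise minimum of several plans is a plan, and it costs at most the sum of their costs. Indeed, its inventory cost in period $t$ is that of one of the plans. Its production in $t$ is at most that of a plan attaining the minimum in $t-1$.

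**Lemma 7.** Let $k$ be a positive integer. Let $Y$ take finitely many values in $[0,1]$, with $\Pr[Y>0]\le1/k$. If $Z$ is the maximum of $k^2$ independent copies of $Y$, then
$$\mathbb Ee^{-kZ}\le(2e^{-k})^{k\,\mathbb EY}.$$

**Proof.** Define a random variable $W\in[0,1]$ by $\Pr[W>y]=k\Pr[Y>y]$ for $y\ge0$. Then $\mathbb EW=k\,\mathbb EY$ and $\Pr[Z\le y]\le e^{-k\Pr[W>y]}$. Hölder's inequality gives
$$\mathbb Ee^{-kZ}=\int_0^\infty ke^{-ky}\Pr[Z\le y]\,dy\le\prod_wf(w)^{\Pr[W=w]},$$
where
$$f(w)=\int_0^\infty ke^{-ky}e^{-k\mathbf 1[w>y]}\,dy=e^{-k}+(1-e^{-k})e^{-kw}.$$
The function $\ln f$ is convex, $f(0)=1$ and $f(1)\le2e^{-k}$. Hence $f(w)\le(2e^{-k})^w$ on $[0,1]$, and the bound follows. □

Put $k=\lceil\sqrt{\ln T}\,\rceil+3$, and apply Lemma 3 with $\theta=\varepsilon=1/k$. Draw $k^2$ samples from each $X_i$, all independently. For item $i$, use the pointwise minimum of $A_i$ and its samples.

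Periods with $\Delta_t\le0$ are feasible. If $\Delta_t>0$, let $Z_{it}$ be the largest value of $\min\{Y_{it}/\Delta_t,1\}$ among the samples of item $i$. Period $t$ is feasible if $\sum_iZ_{it}\ge1$. Lemmas 3 and 7 give
$$\mathbb E\,e^{k(1-\sum_iZ_{it})}\le e^k(2e^{-k})^k\le e^{-k}e^{-k(k-3)}\le\frac1{kT}.$$

Let $C$ be the total cost of the samples, so that $\mathbb EC\le k^2V$. Define
$$\Phi=\sum_{t:\Delta_t>0}e^{k(1-\sum_iZ_{it})}+\frac{C}{(k^2+2k)V}.$$
If $V=0$, then $C=0$ and we omit the last term. Since $k\ge3$, we have $\mathbb E\Phi\le1/k+k/(k+2)<1$.

Fix the samples one at a time, never increasing the conditional expectation of $\Phi$. This takes polynomial time. The supports have polynomial size, the expectations factor over items, and the distribution function of each maximum is a product of known distribution functions.

We end with $\Phi<1$. Every period is then feasible, and the cost is at most
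$$kV+(k^2+2k)V\le(k+1)(k+3)\,\mathrm{OPT}.$$

**Theorem 4.** For $T\ge2$, problem (1) with concave costs and backlogging has a deterministic polynomial-time algorithm with approximation ratio $\ln T+O(\sqrt{\ln T})$.

### 5.2 A Matching Lower Bound

For every fixed $\delta>0$, set cover on $N$ elements is NP-hard to approximate within $(1-\delta)\ln N$ (Dinur and Steurer [10]). Take $n$ sets whose union is $\{1,\dots,N\}$. Let $\chi_{it}=1$ if set $i$ contains $t$, and $\chi_{it}=0$ otherwise. Put $T=N+1$, $M=n+1$, and
$$f_i(t)=M^{N-t+\chi_{it}}\quad(t\le N),\qquad f_i(T)=0.$$
Each $f_i$ is nonincreasing. Item $i$ has demands $d_{i1}=0$ and $d_{it}=f_i(t-1)-f_i(t)$ for $t\ge2$. A setup costs 0 in period 1 and 1 afterwards. All other costs are zero, so the costs are nonspeculative. Set $U_T=0$ and
$$U_t=\sum_if_i(t)-M^{N-t+1}\ge0\qquad(t\le N).$$

Given a set cover, produce its items entirely in period $T$ and all other items in period 1. Items in the cover hold no stock, and every other item $i$ holds $f_i(t)$. The solution is feasible, and its cost is the size of the cover.

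Conversely, let $R$ be the set of items with positive cost in a feasible solution. The solution costs at least $|R|$. Each item outside $R$ is produced entirely in period 1, so feasibility requires $\sum_{i\in R}f_i(t)\ge M^{N-t+1}$ for every $t\le N$. If no set in $R$ contained $t$, this sum would be at most $nM^{N-t}$, which is too small. Thus $R$ is a set cover. Since $\ln T=(1+o(1))\ln N$, we obtain the following.

**Theorem 5.** For every fixed $\delta>0$, problem (1) with backlogging and binary-encoded data is NP-hard to approximate within $(1-\delta)\ln T$. This holds even if all setup costs lie in $\{0,1\}$ and all other costs are zero.

## 6. Conclusion

Without backlogging, lot-sizing with a shared warehouse and concave costs can be approximated within a constant, but not arbitrarily well unless P = NP. With backlogging, its approximation threshold is $\ln T$. Both conclusions hold for each of the concave, fixed-charge and nonspeculative cost structures.

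Three questions remain. The constants 114 and 36 are far from the lower bound of Theorem 3. Our algorithms use the ellipsoid method, and a combinatorial replacement for Lemma 3 would make them more practical. Finally, both reductions use exponentially large demands, so better ratios may be possible when demands are polynomially bounded.
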